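# A Trichotomy for Constant-Factor Optimal Linear Sensor Fusion over Multiple Lossy Channels with Collective Observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much smart sensors must store and transmit so that a remote estimator stays within a constant factor of the globally optimal error covariance for every pattern of packet losses. The process is linear, time-invariant, Gaussian and collectively observable, with positive definite noise covariances. The sensors apply linear, possibly time-varying, maps. They share a clock and learn nothing about each other's channels. The factor may depend on the model, but not on the longest outage $D$. Exactly three cases occur, distinguished by the Jordan structure of the observable subspaces on the unit circle. In the first, optimal unbiased fusion of local Kalman estimates is enough. In the second, packets of fixed length are enough, but sensor memory of order $\log\log D$ is necessary and sufficient. In the third, both the least packet length and the least memory have order $\log D$. Outside the first case, transmitting local Kalman estimates loses a factor that grows at least as a power of $D$.

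**Key words:** State estimation, Kalman filter, sensor fusion, lossy channel, collective observability, competitive analysis.

## 1 Introduction

Sensor networks for navigation and process monitoring often report over links that fail for long and unpredictable periods. A smart sensor can protect its data by summarizing its past in every packet. In this paper, we ask what this summary has to contain when each sensor sees only part of the state.

For one sensor, the local Kalman estimate is optimal under every loss pattern (Gupta et al., 2007). For several sensors, the standard approach is to combine local estimates with optimal weights (Bar-Shalom and Campo, 1986; Sun and Deng, 2004). Wu et al. (2020) extended this approach to lossy channels with collective observability by filtering on each sensor's observable subspace. They proved stability under a condition on the arrival rates, and left globally optimal fusion for future work.

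The global optimum is the *infinite-bandwidth filter*, in which each packet carries its sender's entire history. Chiuso and Schenato (2011) showed that packets of bounded length cannot, in general, match it exactly. Gupta et al. (2009) found necessary and sufficient stability conditions for two sensors, together with an optimal design that relies on acknowledgements. Sui et al. (2020) obtained essentially tight stability conditions for many sensors using short coded packets.

Thus, exact optimality is too much to ask of bounded packets, while stability says little about accuracy. We study optimality up to a constant factor, uniformly over loss patterns. Two difficulties arise:

1. A sensor does not know **how old** the other sensors' information is, so one packet must serve all combinations of ages.
2. A sensor may hold valuable information about a mode that it **cannot observe**. A velocity sensor, for example, knows how far a vehicle has moved since its last position fix.

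For linear sensors and the model of Wu et al. (2020), our contributions are as follows:

1. We find the **order of the least packet length and the least memory** for every such network, as a function of the longest outage and of any sufficiently large target factor (**Theorem 1**).
2. We characterize when the estimator of Wu et al. (2020) is **within a constant factor of the global optimum**. When it is not, **no linear scheme with finite memory** is (**Theorem 2**).
3. We give an **explicit formula**, up to constants, for the globally optimal error covariance (**Proposition 2**).

Several ingredients have precedents. Accumulating data from a reference time appears in inertial preintegration (Lupton and Sukkarieh, 2012) and the origin state method (Walls and Eustice, 2014). Geometrically spaced checkpoints come from sliding-window algorithms (Datar et al., 2002), and our shifted grids are a form of the one-third trick of harmonic analysis. Adding messages at different amplitudes is the idea of superposition coding (Cover, 1972). Sequential observability decompositions are used by Mitra and Sundaram (2018), and lower bounds on the number of real messages in fusion appear in Luo and Tsitsiklis (1994). Our two algebraic conditions are the classical notions of pure and neat submodules (Fuchs, 1970). To our knowledge, their role in estimation is new.

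Section 2 formulates the problem, Section 3 presents the results, Section 4 gives examples, and Section 5 concludes. The longer proofs are in the appendices.

**Notations:** The transpose and conjugate transpose of $X$ are $X'$ and $X^*$. The Euclidean norm of a vector or finite sequence is $|\cdot|$. For a random variable, $\|X\|=(\mathbb E|X|^2)^{1/2}$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the model, including the number of sensors. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

## 2 Preliminaries

### 2.1 Process and sensor models

For $k\ge0$ and $i=1,\dots,N$, let

$$x_{k+1}=Ax_k+w_k\in\mathbb R^n,\qquad y_k^{(i)}=C_ix_k+v_k^{(i)}. \tag{1}$$

The variables $x_0,w_k,v_k^{(i)}$ are independent, zero-mean and Gaussian. The noise covariances are $Q$ and $R_i$. The following assumption holds throughout.

**Assumption 1.** $Q>0$, $R_i>0$, and $(A,[C_1'\ \cdots\ C_N']')$ is observable.

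Let $O_i\subset\mathbb C^{1\times n}$ be the row space of the observability matrix of $(A,C_i)$. For a set $S$ of sensors, put

$$O_S=\sum_{i\in S}O_i,\qquad M_S=\{x\in\mathbb C^n:O_Sx=0\},\qquad \delta_S(\xi)=\operatorname{dist}(\xi,O_S).$$

Both subspaces are invariant under $A$, which acts on rows by $\xi\mapsto\xi A$.

Let $V_i$ be a real matrix with orthonormal columns whose transposes span $O_i$. The steady-state Kalman filter of sensor $i$ for $V_i'x_t$ has the form

$$\hat\chi_t^{(i)}=F_i\hat\chi_{t-1}^{(i)}+K_iy_t^{(i)},\qquad \hat\chi_{-1}^{(i)}=0,$$

with $F_i$ Schur stable (Kailath et al., 2000). Put $\hat x_t^{(i)}=V_i\hat\chi_t^{(i)}$ and $e_t^{(i)}=V_iV_i'x_t-\hat x_t^{(i)}$. All signals are zero at negative times.

For $\eta\in O_i$, we have $\eta x_t-\eta\hat x_t^{(i)}=\eta e_t^{(i)}$. The error $e^{(i)}$ is the output of a stable filter driven by the noises. Hence, for deterministic rows $f_t$,

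$$\Big\|\sum_tf_te_t^{(i)}\Big\|^2\lesssim\sum_t|f_t|^2. \tag{2}$$

### 2.2 Communication over lossy channels

Each sensor sends one packet per step. A *loss pattern* specifies which packets arrive. It is fixed independently of the noises, and the packets at time $0$ arrive. At time $k$, let $t_i\le k$ be the last arrival time from sensor $i$. Its holding time is $\tau_i=k-t_i$.

In a *linear scheme* with memory $b$ and packet length $d$, sensor $i$ computes

$$\zeta_k^{(i)}=\Phi_k^{(i)}\zeta_{k-1}^{(i)}+\Gamma_k^{(i)}y_k^{(i)}\in\mathbb R^b,\qquad \zeta_{-1}^{(i)}=0, \tag{3}$$

and sends $\Theta_k^{(i)}\zeta_k^{(i)}\in\mathbb R^d$. The matrices may depend on the whole model, on the time, and on which of the sensor's own earlier packets arrived. We also allow $b=\infty$, in which case the packet is any linear function of the sensor's measurements so far.

### 2.3 Sensor fusion at the remote state estimator

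The remote estimate $\hat x_k$ may be any function of the pattern and of all packets received so far. For a given pattern, let $P_k=\mathbb E[(x_k-\hat x_k)(x_k-\hat x_k)']$.

In the scheme of Wu et al. (2020), which we call *local Kalman fusion*, sensor $i$ sends $\hat\chi_k^{(i)}$, and

$$\hat x_k=\sum_iW_iV_iV_i'A^{\tau_i}\hat x_{t_i}^{(i)},\qquad \sum_iW_iV_iV_i'=I. \tag{4}$$

The weights minimize $\operatorname{tr}P_k$, using the exact joint covariance of the local errors. By the Gauss–Markov theorem, they also minimize $P_k$ in the semidefinite order among all estimates (4).

### 2.4 Problem formulation

Every scheme, linear or not, satisfies $P_k\ge P_k^\star$, where

$$P_k^\star=\operatorname{Cov}\big(x_k\mid y_0^{(i)},\dots,y_{t_i}^{(i)},\ i=1,\dots,N\big).$$

A scheme is *$(\kappa,D)$-competitive* if $P_k\le\kappa P_k^\star$ for every $k\ge1$ and every pattern whose holding times up to time $k$ are at most $D$. For $D=\infty$, this gives $\mathbb EP_k\le\kappa\,\mathbb EP_k^\star$ under every random loss model independent of the noises.

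**Problem 1.** Find the least packet length $d(\kappa,D)\ge1$ and the least memory $b(\kappa,D)\ge1$ among $(\kappa,D)$-competitive linear schemes.

## 3 Main results

### 3.1 Three classes of sensor networks

Take a sensor $j$, a set $S$ of other sensors, and an eigenvalue $\mu$ of $A$ with $|\mu|=1$. The matrix $A$ acts on $O_j$, on the *shared part* $O_j\cap O_S$, and on the *private part* $O_j/(O_j\cap O_S)$. We compare the Jordan blocks for $\mu$ on these three spaces.

- **(C1)** The list of block sizes on $O_j$ is the union, with multiplicity, of the lists on the shared and private parts.
- **(C2)** The number of blocks on $O_j$ is the sum of the numbers on the shared and private parts.

Clearly, (C1) implies (C2).

**Definition 1.** The network is of *class I* if (C1) holds for all $(j,S,\mu)$. It is of *class III* if (C2) fails for some $(j,S,\mu)$. Otherwise, it is of *class II*.

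**Theorem 1.** *Under Assumption 1, there is a constant $\kappa_0$, depending only on the model, with the following property. For all $\kappa\ge\kappa_0$ and all integers $D\ge\kappa^2$, with $\Lambda=\log D/\log\kappa$,*

| Class | Packet length $d(\kappa,D)$ | Memory $b(\kappa,D)$ |
|---|---|---|
| I | $\asymp1$ | $\asymp1$ |
| II | $\asymp1$ | $\asymp\log\Lambda$ |
| III | $\asymp\Lambda$ | $\asymp\Lambda$ |

*In each class, one scheme attains both orders. It needs no acknowledgements and uses only the latest packet from each sensor.*

**Theorem 2.** *Under Assumption 1:*

1. *In class I, local Kalman fusion is $(\kappa_0,\infty)$-competitive.*
2. *In classes II and III, no linear scheme with finite memory is $(\kappa,\infty)$-competitive for any $\kappa$. If the packets are the local estimates $\hat\chi_k^{(i)}$, then $(\kappa,D)$-competitiveness requires $\kappa\gtrsim D^{1/(2n)}$, whatever the remote estimator.*
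3. *A linear scheme with finite packet length and unrestricted memory can be $(\kappa,\infty)$-competitive for some $\kappa$ if and only if the class is I or II.*

**Remark 1.** Class I contains all locally observable networks, and all networks whose unit-circle eigenvalues are semisimple. Eigenvalues off the unit circle never affect the class. The other classes require nontrivial Jordan blocks on the unit circle, such as the integrator chains of kinematic models.

**Remark 2.** We do not claim that $\kappa_0$ is close to one. Also, the lower bounds need some restriction such as linearity, since a discontinuous map can encode a whole history in one real number.

### 3.2 Fusion schemes

Errors will be compared with the quadratic form

$$g(\xi)^2=\sum_{r\ge0}\delta_{S(r)}(\xi A^r)^2,\qquad S(r)=\{i:\tau_i<r\}. \tag{5}$$

The first term is $|\xi|^2$, and the terms with $r>\max_i\tau_i$ vanish.

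A *period* is a power $T\ge3$ of $3$. It has two *grids*, $T\mathbb Z$ and $T\mathbb Z+(T-1)/2$. Each grid of a longer period is contained in the grid of the same type of a shorter period.

Each sensor runs its Kalman filter and uses a common list of periods. For each listed $T$, each grid type, each unit-circle eigenvalue $\mu$ and each $0\le p<n$, it keeps at time $k$ the register

$$\sigma_T^{(i)}=\sum_{t=c}^{k-1}(t-c)^p\mu^{-t}\hat x_t^{(i)}. \tag{6}$$

The *checkpoint* $c$ is the last grid point not after $k$. The real and imaginary parts of these registers obey a recursion (3).

Let $B\ge3$ be a power of $3$. In both schemes below, the list ends at the first period that is at least $3(D+1)$.

**Checkpoint scheme.** The periods are $B,B^2,B^3,\dots$. The packet contains $\hat\chi_k^{(i)}$ and all registers.

**Superposition scheme.** Let $\epsilon=1/(4n+1)$, and let $\nu$ be the least integer with $(1+\epsilon)^\nu\ge4n$. Put $T_1=B$, and let $T_{m+1}$ be the least power of $3$ that is at least $T_m^{1+\epsilon}$. The packet contains $\hat\chi_k^{(i)}$ and the sums

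$$\Sigma^{(i)}=\sum_{m\equiv m_0\ (\mathrm{mod}\ \nu)}T_m^{-p-1}\sigma_{T_m}^{(i)}, \tag{7}$$

one for each grid type, $\mu$, $p$ and residue $m_0$. Its length is bounded in terms of $n$ alone. For $D=\infty$, the list is infinite and the series converge.

**Proposition 1.** *For every real row $\xi$:*

*(a) In class I, local Kalman fusion satisfies $\xi P_k\xi'\lesssim g(\xi)^2$.*

*(b) In every class, the checkpoint scheme has a linear remote estimator with $\xi P_k\xi'\lesssim B^{2n+2}g(\xi)^2$ whenever $\max_i\tau_i\le D$.*

*(c) In class II, the same holds for the superposition scheme, including for $D=\infty$.*

See Appendix B for proof.

### 3.3 Error covariance of the globally optimal estimate

**Proposition 2.** *For all $k\ge1$, all patterns and all complex rows $\xi$, we have $\xi P_k^\star\xi^*\asymp g(\xi)^2$.*

See Appendix C for proof.

### 3.4 Lower bounds

**Proposition 3.** *Let $\kappa$ exceed a constant depending only on the model, and let $\kappa^2\le D<\infty$. Every $(\kappa,D)$-competitive linear scheme with $d,b\ge1$ satisfies the following.*

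*(a) In class III, $\min(d,b)\gtrsim\Lambda$.*

*(b) In classes II and III, $b\gtrsim\log\Lambda$.*

*(c) In classes II and III, if the packets are $\hat\chi_k^{(i)}$, then $D<2\lceil\kappa\rceil^{2n}$.*

See Appendix D for proof.

**Proof of Theorems 1 and 2.** Propositions 1(a) and 2 settle class I.

For the other classes, let $B$ be the largest power of $3$ with $B^{4n+4}\le\kappa$. If $\kappa_0$ is large, then $\log B\asymp\log\kappa$, and Propositions 1 and 2 give

$$P_k\le C\sqrt\kappa\,P_k^\star\le\kappa P_k^\star.$$

The checkpoint scheme has $O(\Lambda)$ periods. The superposition scheme has $O(\log\Lambda)$ periods, because $\log T_m\ge(1+\epsilon)^{m-1}\log B$. Together with Proposition 1(c) for $D=\infty$, this proves all the positive statements.

The negative statements follow from Proposition 3. For Theorem 2, first replace $\kappa$ by $\max(\kappa,\kappa_0)$, and note that a $(\kappa,\infty)$-competitive scheme is $(\kappa,D)$-competitive for every $D$. ∎

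## 4 Examples

Consider a vessel with position $\mathsf p$, velocity $\mathsf v$ and acceleration $\mathsf a$, in a current $\mathsf c$. Apart from noise,

$$\mathsf p^+=\mathsf p+\mathsf v,\qquad \mathsf v^+=\mathsf v+\mathsf a,\qquad \mathsf a^+=\mathsf a,\qquad \mathsf c^+=\mathsf c.$$

Sensor 1 is a speed log, and sensor 2 is a shore station. In each model below, omitted states are set to zero. Sensor 2 observes the whole state, so only $j=2$, $S=\{1\}$ needs checking. The block sizes are for $\mu=1$.

| State | Sensor 1 | Sensor 2 | $O_2$ | Shared | Private | Class |
|---|---|---|---|---|---|---|
| $\mathsf p,\mathsf v,\mathsf c$ | $\mathsf v-\mathsf c$ | $\mathsf p,\mathsf c$ | 2, 1 | 1 | 2 | I |
| $\mathsf p,\mathsf v,\mathsf a,\mathsf c$ | $\mathsf v-\mathsf c$ | $\mathsf p,\mathsf c$ | 3, 1 | 2 | 2 | II |
| $\mathsf p,\mathsf v$ | $\mathsf v$ | $\mathsf p$ | 2 | 1 | 1 | III |

In the last model, let $\tau_1=0$ and let $\tau_2=s$ be large. By Proposition 2, the optimal position variance has order $s$.

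Local Kalman fusion takes $\theta\mathsf v$ from sensor 1 and $\mathsf p-\theta\mathsf v$ from sensor 2, for some $\theta$. The velocity noise at lag $r<s$ then enters the error with coefficient $r-\theta+O(|\theta|\varrho^r)$, where $\varrho<1$. The least resulting variance has order $s^3$.

To recover order $s$, the checkpoint scheme has both sensors integrate the velocity from a common time of age comparable to $s$. Sensor 1 does not know $s$, so it covers $\log D$ scales.

In the second model, the unknown current already causes a position variance of order $s^3$. This tolerance allows much sparser checkpoints, and allows their registers to be added together as in (7).

## 5 Conclusion

We have determined, up to constants, the packet length and memory that linear sensors need to stay within a large enough factor of the global optimum under all loss patterns. Local Kalman fusion achieves a constant factor whenever any finite-memory linear scheme does. Otherwise, a count of Jordan blocks decides whether only the memory, or the packets as well, must grow with the outage length. The best factor $\kappa_0$ and the corresponding results for quantized packets remain open.

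## Appendix A. Two auxiliary lemmas

**Lemma 1.** *Let $s\ge n$ be an integer, and let $I$ be the set of integers in $[0,s)$ or in $[s,2s)$. If $q(r)=\sum_{a<n}\binom ra c_a$ has coefficients in a Euclidean space, then*

$$s^{2a+1}|c_a|^2\lesssim\sum_{r\in I}|q(r)|^2.$$

*Consequently, for each $0\le h<n$, there is a sequence $\rho$ supported on $I$ with $|\rho|\lesssim s^{-h-1/2}$ such that $\sum_r\rho(r)\binom ra$ equals $1$ for $a=h$ and $0$ for all other $a<n$.*

**Proof.** It suffices to treat real scalar coefficients. Put $\tilde q(z)=q(sz)$. On polynomials of degree less than $n$, the forms $s^{-1}\sum_{r\in I}\tilde q(r/s)^2$ are positive definite and converge to a positive definite integral. Hence they are uniformly positive definite.

The mean value theorem for finite differences gives $c_a=s^{-a}\tilde q^{(a)}(z)$ for some $z\in[0,1]$. This proves the inequality. The sequence $\rho$ is the Riesz representer of $q\mapsto c_h$. ∎

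The next lemma is classical. We include its proof for completeness.

**Lemma 2.** *Let $J$ be nilpotent on a finite-dimensional space $Y$, and let $W$ be an invariant subspace.*

*(a) The Jordan block counts on $W$ and $Y/W$ add up to that on $Y$ if and only if $W\cap JY=JW$. In that case, $W$ has a complement $U$ such that $y\in U$ and $Jy\in W$ imply $Jy=0$.*

*(b) The lists of block sizes on $W$ and $Y/W$ together give that on $Y$ if and only if $W\cap J^hY=J^hW$ for all $h\ge1$. In that case, $W$ has an invariant complement.*

**Proof.** Let $n_h(\cdot)$ be the nullity of $J^h$ on a space. These nullities determine the block sizes, and $n_1$ counts the blocks. Both equivalences follow from the dimension count

$$n_h(W)+n_h(Y/W)-n_h(Y)=\dim(W\cap J^hY)-\dim J^hW.$$

If $W\cap J^hY=J^hW$, then every vector of $Y/W$ annihilated by $J^h$ has a lift annihilated by $J^h$. For (a), lift a basis of $\ker J$ on $Y/W$ in this way, and complete it to a lifted basis of $Y/W$. For (b), lift the generator of each Jordan chain of $Y/W$, taking $h$ to be the length of that chain. The lifted chains span an invariant complement. ∎

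## Appendix B. Proof of Proposition 1

**Step 1: decomposition.** Relabel the sensors so that $\tau_1\le\dots\le\tau_N$. There are finitely many orderings, so constants may be taken uniform over them. Write $O_{<l}$ and $\delta_{<l}$ for $O_S$ and $\delta_S$ with $S=\{1,\dots,l-1\}$. By (5),

$$\sum_{r=0}^{\tau_l}\delta_{<l}(\xi A^r)^2\le g(\xi)^2. \tag{8}$$

Split $\mathbb C^{1\times n}$ into the stable subspace $E_-$, the strictly unstable subspace $E_+$, and the generalized eigenspaces $E_\mu$ with $|\mu|=1$. The spectral projections are polynomials in $A$, so they preserve every $O_S$ and increase $g$ by at most a constant factor. It therefore suffices to estimate $\xi x_k$, linearly in $\xi$, on each spectral subspace. Adding the estimates and taking the real part gives $\hat x_k$.

Choose a complement $U_l$ of $O_l\cap O_{<l}$ in $O_l$, separately in each spectral subspace. On $E_\mu$, put $J=\mu^{-1}A-I$, and choose the complement by Lemma 2(b) in class I and by Lemma 2(a) in class II. Then

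$$U_1\oplus\dots\oplus U_l=O_1+\dots+O_l.$$

By Assumption 1, the $U_l$ decompose the whole row space. Let $\eta\mapsto\eta Z_l$ be the associated projections. Since $Z_l$ annihilates $O_{<l}$,

$$|\eta Z_l|\lesssim\delta_{<l}(\eta). \tag{9}$$

**Step 2: fusion of local estimates.** A linear decomposition $\xi=\sum_l\eta_l$ with $\eta_l\in O_l$ gives the estimate $\sum_l\eta_lA^{\tau_l}\hat x_{t_l}^{(l)}$, which has the form (4). By (1) and (2), its mean square error is at most a constant times

$$\sum_l\sum_{r=0}^{\tau_l}|\eta_lA^r|^2. \tag{10}$$

On $E_-$, take $\eta_l=\xi Z_l$. Then (10) is $O(|\xi|^2)$.

On $E_+$, put $\xi_N=\xi$ and define, for decreasing $l$,

$$\eta_l=\xi_lA^{\tau_l}Z_lA^{-\tau_l},\qquad \xi_{l-1}=\xi_l-\eta_l.$$

Inductively, $\xi_l\in O_1+\dots+O_l$, so $\xi_0=0$. The powers of $A^{-1}$ decay exponentially on $E_+$, and $\tau_p\ge\tau_l$ for $p>l$. Hence (9) gives

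$$|\eta_lA^{\tau_l}|\lesssim\delta_{<l}(\xi A^{\tau_l})+\sum_{p>l}|\eta_pA^{\tau_p}|.$$

By (8) and descending induction, $|\eta_lA^{\tau_l}|\lesssim g(\xi)$. The same exponential decay bounds (10) by $O(g(\xi)^2)$.

On $E_\mu$ in class I, each $Z_l$ commutes with $A$. Take $\eta_l=\xi Z_l$. Then (8) and (9) bound (10) by $O(g(\xi)^2)$. The optimal weights do at least as well as those constructed here, which proves (a).

**Step 3: the missing term on the unit circle.** Let $\xi\in E_\mu$, in any class. Define

$$H_{li}=Z_lAZ_i\quad(i<l),\qquad H_{ll}=Z_lAZ_l-Z_lA.$$

The map $H_{li}$ takes rows into $O_i$. Since $Z_lAZ_i=0$ for $i>l$,

$$\sum_{i\le l}H_{li}=0,\qquad Z_iA-AZ_i=-\sum_{l\ge i}H_{li}.$$

Telescope $\xi A^{k-t}Z_ix_t$ from $t=t_i$ to $t=k$, sum over $i$, and use these two identities. The result is

$$\xi x_k=\sum_l\Big(\xi A^{\tau_l}Z_lx_{t_l}+\sum_{r<\tau_l}\xi A^rZ_lw_{k-1-r}+\Psi_l\Big),$$

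$$\Psi_l=\sum_{i\le l}\sum_{t=t_l}^{t_i-1}\xi A^{k-1-t}H_{li}x_t.$$

Replace $x_{t_l}$ in the first term by $\hat x_{t_l}^{(l)}$, and estimate the second term by zero. By (2), (8) and (9), both errors are $O(g(\xi))$. Here and below, errors are measured by $\|\cdot\|$.

It remains to estimate $\Psi_l$. Fix $l$, and put $s=\tau_l+1$ and $\theta_i^a=\xi J^aH_{li}$. Then

$$\xi A^rH_{li}=\mu^r\sum_{a<n}\binom ra\theta_i^a,\qquad \theta_i^a\in O_i\cap E_\mu,\qquad \sum_{i\le l}\theta_i^a=0.$$

Lemma 1 and (8) give $\delta_{<l}(\xi J^a)\lesssim s^{-a-1/2}g(\xi)$. For $s<n$, this follows instead from $|\xi|\le g(\xi)$. Thus, by (9),

$$|\theta_i^a|\lesssim s^{-a-1/2}g(\xi). \tag{11}$$

In class II, we gain a power of $s$. Suppose that $\eta\in E_\mu$ and $\eta J\in O_{<l}$. We claim that $\eta Z_pJ=0$ for all $p\ge l$. Indeed, if this holds for all indices above $p$, then

$$\eta Z_pJ=\eta J-\sum_{i<p}\eta Z_iJ\in O_{<p},$$

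and the choice of $U_p$ forces $\eta Z_pJ=0$.

In particular, $\eta Z_lA=\mu\eta Z_l$, so $\eta H_{li}=0$ for all $i\le l$. Therefore $H_{li}$ vanishes on the kernel of the seminorm $\eta\mapsto\delta_{<l}(\eta J)$, and $|\eta H_{li}|\lesssim\delta_{<l}(\eta J)$ on $E_\mu$. Hence

$$|\theta_i^a|\lesssim s^{-a-3/2}g(\xi)\qquad\text{in class II}. \tag{12}$$

**Step 4: checkpoints.** Let $T$ be the least listed period with $T\ge3s$. Its two grids are at distance $(T-1)/2\ge s$, so one of them has no point in $(t_l,k]$. Use that grid type. The latest packets of sensors $1,\dots,l$ then share a checkpoint $c\le t_l$, and $k-c<T$.

Expand $\binom{k-1-t}{a}$ in powers of $t-c$. This writes $\Psi_l$ as a combination of the quantities $\Psi(\theta^a,p,c)$ for $p\le a<n$, with coefficients $O(T^{a-p})$, where

$$\Psi(\theta,p,c)=\sum_{i\le l}\sum_{t=t_l}^{t_i-1}(t-c)^p\mu^{-t}\theta_ix_t.$$

Because $\sum_i\theta_i=0$, the lower limit $t_l$ may be replaced by $c$. Comparing with the registers (6) at the times $t_i$, and using (2), we obtain

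$$\Big\|\Psi(\theta,p,c)-\sum_{i\le l}\theta_i\sigma_T^{(i)}\Big\|\lesssim T^{p+1/2}|\theta|. \tag{13}$$

In the checkpoint scheme, these registers are received and $T\le3Bs$. By (11), the error in $\Psi_l$ is at most a constant times $\sum_aT^{a+1/2}|\theta^a|\lesssim B^ng(\xi)$. This proves (b).

**Step 5: superposition.** Choose $T$ and the grid type in the same way. Now $T\lesssim Bs^{1+\epsilon}$. From the sums (7) that contain $T$, the estimator forms

$$T^{p+1}\sum_{i\le l}\theta_i\Sigma^{(i)}=\sum_{i\le l}\theta_i\sigma_T^{(i)}+\sum_{\tilde T\ne T}(T/\tilde T)^{p+1}\sum_{i\le l}\theta_i\sigma_{\tilde T}^{(i)}. \tag{14}$$

By the choice of $\nu$, every other period in this sum satisfies $\tilde T\le T^{1/(4n)}$ or $\tilde T\ge T^{4n}$. The estimator subtracts a prediction of each unwanted term. All operations are linear in $\theta$, so assume $|\theta|\le1$.

For $0\le t\le t_i$, the available quantity $\theta_iA^{t-t_i}\hat x_{t_i}^{(i)}$ predicts both $\theta_ix_t$ and $\theta_i\hat x_t^{(i)}$ with error $O((1+t_i-t)^n)$. This follows from (1) and (2), since $A^{-r}=O((1+r)^{n-1})$ on $E_\mu$.

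For a shorter period, use this prediction for each of the at most $\tilde T$ terms of $\theta_i\sigma_{\tilde T}^{(i)}$. The error is $O(\tilde T^{p+1+n})$, and it contributes $O(T^{p+1}\tilde T^n)$ to (14). The periods are distinct powers of $3$, so these contributions total $O(T^{p+5/4})$.

For a longer period, the nesting of the grids gives a common checkpoint $\tilde c\le t_l$. Thus (13) applies to $\tilde T$ and $\tilde c$. The sum $\Psi(\theta,p,\tilde c)$ has at most $Ns$ terms, and predicting each of them gives total error $O(\tilde T^ps^{n+1})$. Since $s^{n+1}\le T^{2n}\le\tilde T^{1/2}$, the contribution to (14) is $O(T^{p+1}\tilde T^{-1/2})$. These contributions total $O(T^{p+1})$, even for an infinite list.

Together with (13), this recovers $\Psi(\theta,p,c)$ with error $O(T^{p+5/4}|\theta|)$. By (12), the error in $\Psi_l$ is at most a constant times

$$\sum_{a<n}(Bs^{1+\epsilon})^{a+5/4}s^{-a-3/2}g(\xi)\lesssim B^{n+1}g(\xi),$$

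because $\epsilon(a+5/4)\le1/4$. This proves (c). ∎

## Appendix C. Proof of Proposition 2

For real $\xi$, the upper bound follows from Proposition 1(b) with $B=3$ and $D=k$. It extends to complex $\xi$, since both sides are given by real symmetric matrices.

For the lower bound, define a *disturbance* $\omega$ to be a deterministic complex choice of the noises, with $x_0=0$ and $v_0^{(i)}=0$. Any linear function $X$ of the noises can be evaluated at $\omega$. Since $Q,R_i>0$, the Cauchy–Schwarz inequality gives

$$|X(\omega)|\lesssim\|X\|\,|\omega|. \tag{15}$$

Apply this to the error of the conditional mean. If $y_t^{(i)}(\omega)=0$ for all $i$ and all $t\le t_i$, then

$$|\xi x_k(\omega)|^2\lesssim(\xi P_k^\star\xi^*)\,|\omega|^2.$$

First take $w_{k-1}=\xi^*$ and $v_k^{(i)}=-C_i\xi^*$, with all other noises zero. This gives $\xi P_k^\star\xi^*\gtrsim|\xi|^2$.

Next take $v=0$, and let $w_{k-1-r}$ be the orthogonal projection of $(\xi A^r)^*$ onto $M_{S(r+1)}$. This input is invisible to the sensors in $S(r+1)$. For every other sensor $i$, it affects the state only after time $t_i$. Moreover,

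$$\xi x_k(\omega)=|\omega|^2=\sum_r\delta_{S(r+1)}(\xi A^r)^2.$$

This sum is therefore $O(\xi P_k^\star\xi^*)$. Since $\delta_S(\eta A)\lesssim\delta_S(\eta)$, it controls all remaining terms of (5). ∎

## Appendix D. Proof of Proposition 3

**Step 1: the obstruction.** Choose $(j,S,\mu)$ violating (C1), and violating (C2) if the class is III. Let $X_\mu\subset\mathbb C^n$ be the generalized eigenspace of $\mu$. Put

$$J=\mu^{-1}A-I,\qquad L=M_{\{j\}}\cap X_\mu,\qquad M=M_S\cap X_\mu,$$

and let $Y=X_\mu/L$ and $W=(M+L)/L$. The spaces $Y$, $Y/W$ and $W$ are dual to the $\mu$-components of $O_j$, of the shared part and of the private part, respectively. Duality preserves Jordan block sizes.

By Lemma 2, $W\cap J^hY\ne J^hW$ for some $1\le h<n$, with $h=1$ in class III. So there are $u\in X_\mu$, $u_M\in M$ and $u_L\in L$ with

$$J^hu=u_M+u_L,\qquad u_M\notin J^hM+L.$$

Choose $\xi\in E_\mu$ that annihilates $J^hM+L$ and satisfies $\xi u_M=1$. Then $\xi\in O_j$ and $\xi J^h\in O_S$.

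**Step 2: test patterns.** For $1\le s\le k\le D$, define the pattern $(k,s)$ as follows. After time $0$, sensor $j$ delivers exactly at times $1,\dots,k-s$. The sensors in $S$ deliver only at time $k$, and the remaining sensors deliver nothing.

For $1\le r\le s$, we have $S(r)=S$ and $\delta_S(\xi A^r)\lesssim r^{h-1}$. For $r>s$, the terms of (5) vanish, since $\xi\in O_j$. Hence Proposition 2 gives $\xi P_k^\star\xi^*\lesssim s^{2h-1}$.

In every test pattern, the sensors in $S$ see only losses between time $0$ and their delivery. They therefore use the same sequence of matrices in (3).

Regard their packet and memory entries at time $k$ as linear functionals of $y^S=(y_t^{(i)}:i\in S,\ 1\le t\le k)$, with the measurements at time $0$ set to zero. Denote the complex spans by $\mathcal P_k\subset\mathcal M_k$. Then

$$\dim\mathcal P_k\le Nd,\qquad \dim\mathcal M_k\le Nb.$$

Identify a functional $f$ with its coefficient sequence, and write $|f|_I$ for its norm over a time interval $I$. By (3), truncation to $[1,t]$ maps $\mathcal M_k$ into $\mathcal M_t$ for $t\le k$.

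Call a disturbance *$(k,s)$-hidden* if $y_t^{(j)}=0$ for $t\le k-s$. The conditional mean given the received packets is linear, and it is at least as accurate as the scheme's estimator. By competitiveness and (15), there is $f_{k,s}\in\mathcal P_k$ such that

$$\big|\xi x_k(\omega)-f_{k,s}(y^S(\omega))\big|\lesssim\sqrt\kappa\,s^{h-1/2}|\omega| \tag{16}$$

for every $(k,s)$-hidden $\omega$.

**Step 3: proof of (a).** Here $h=1$. Since $d,b\ge1$, we may assume $\Lambda\ge12$. Take $k=D$. For even $s\le D$, define

$$\rho(t)=4s^{-2}\max\{0,\ s/2-|t-k+s/2|\}.$$

This sequence vanishes outside $(k-s,k)$ and sums to $1$. We construct two disturbances that the sensors in $S$ cannot distinguish.

The first, $\omega_s$, has $w_t=\mu^{t+1-k}(\rho(t+1)-\rho(t))u$ and $v=0$. Since $Ju=u_M+u_L$, its trajectory is

$$x_t=\mu^{t-k}\rho(t)u+x_t^M+x_t^L.$$

Here $x_t^M\in M$ and $x_t^L\in L$ are the responses to the inputs $\mu^{t+1-k}\rho(t)u_M$ and $\mu^{t+1-k}\rho(t)u_L$. The trajectory vanishes up to time $k-s$, and $|\omega_s|\lesssim s^{-3/2}$. Since $\xi A^ru_M=\mu^r$ and $\xi L=0$, we have $\xi x_k=1$.

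The second disturbance has $w_t=\mu^{t+1-k}\rho(t)u_L$ and $v_t^{(i)}=\mu^{t-k}\rho(t)C_iu$ for $i\in S$, with all other noises zero. It produces the same $y^S$, which we call $\beta_s$. It has $y^{(j)}\equiv0$, $\xi x_k=0$, and norm $O(s^{-1/2})$.

Applying (16) to these disturbances at scale $\tilde s$ gives

$$|f_{k,s}(\beta_{\tilde s})-1|\lesssim\sqrt\kappa\,s^{1/2}\tilde s^{-3/2}\quad(\tilde s\le s),\qquad |f_{k,s}(\beta_{\tilde s})|\lesssim\sqrt{\kappa s/\tilde s}\quad(\tilde s>s).$$

Let $q$ be a power of $2$ in $[\kappa^2,2\kappa^2)$. Let $s$ and $\tilde s$ range over the powers of $q$ in $[\sqrt D,D]$. Their number lies between $\Lambda/6-1$ and $\log_2D$.

The matrix $[f_{k,s}(\beta_{\tilde s})]$ is the lower triangular matrix of ones plus an error matrix. The absolute row sums of the error are

$$O\big(\sqrt\kappa\,D^{-1/4}\log D+\kappa^{-1/2}\big).$$

For large $\kappa$, they are below $1/2$. The inverse of the triangular matrix has absolute row sums at most $2$, so the full matrix is nonsingular. Thus $\dim\mathcal P_k\ge\Lambda/6-1$, which proves (a).

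**Step 4: sensitivity at every scale.** Now let $h$ be general, and put $\alpha=2n^2$. We show that, for integers $s\ge\kappa$ and $2s^{2n}\le k\le D$, the functional $f=f_{k,2s}$ satisfies

$$|f|\le s^\alpha,\qquad |f|_{(k-2s^{2n},\,k-s]}\ge s^{-\alpha}. \tag{17}$$

Applying (16) to pure measurement noise at the sensors in $S$ gives $|f|\lesssim\sqrt\kappa\,s^{h-1/2}\le s^h$. This proves the first inequality for large $\kappa$.

For the second, use Lemma 1 to choose $\rho$ of order $h$ on $[s,2s)$, and $\tilde\rho$ of order $0$ on $[s^{2n},2s^{2n})$. Take $v=0$ and

$$w_{k-1-r}=\mu^{-r}\big(\rho(r)u-\tilde\rho(r)u_L\big).$$

Then $|\omega|\lesssim s^{-h-1/2}$ and $x_k=J^hu-u_L=u_M$. The state is zero up to time $k-2s^{2n}$ and lies in $L$ up to time $k-2s$. From time $k-s$ onward, there is no input, so $x_t=A^{t-k}u_M\in M$.

Hence $\omega$ is $(k,2s)$-hidden, and $y^S$ is supported in $(k-2s^{2n},k-s]$. By (16), $|1-f(y^S)|\lesssim\sqrt\kappa/s$, so $|f(y^S)|\ge1/2$.

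Finally, $\sum_t|w_t|\lesssim1$ and $A^r=O((1+r)^{n-1})$ on $X_\mu$. Thus $|y^S|\lesssim s^{2n(n-1/2)}$, which gives $|y^S|\le s^\alpha/2$ for large $\kappa$. The Cauchy–Schwarz inequality now proves (17).

**Step 5: proof of (c).** If the packets are local Kalman estimates, the coefficient of $y_{k-r}^{(i)}$ in $f$ has the form $\theta_iF_i^rK_i$. By the Cayley–Hamilton theorem, it is a combination of the coefficients at lags $0,\dots,n-1$, with weights $O(\varrho^r)$ for some $\varrho<1$. Hence $|f|_{[1,k-s]}\lesssim\varrho^s|f|$.

For $s=\lceil\kappa\rceil$ large, this contradicts (17). So no $k$ satisfies $2s^{2n}\le k\le D$, which proves (c).

**Step 6: proof of (b).** Say that $\mathsf H(p,s)$ holds if there are $k$ with $s<k\le D$ and functionals $f_1,\dots,f_p\in\mathcal M_k$ such that

$$G(k-s)>0,\qquad \det G(k)\le s^{4\alpha+1}\det G(k-s).$$

Here $G(t)$ is the Gram matrix of their truncations to $[1,t]$. With the empty determinant equal to $1$, $\mathsf H(0,s)$ holds whenever $s<D$.

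Put $\gamma=2n+4\alpha+1$. We claim that, for integers $s\ge\kappa$,

$$\mathsf H(p,s^\gamma)\ \Longrightarrow\ \mathsf H(p+1,s). \tag{18}$$

The interval $(k-s^\gamma,k]$ contains $\lfloor s^{4\alpha+1}/2\rfloor$ disjoint blocks of length $2s^{2n}$. The function $\log\det G$ is nondecreasing, and it grows by at most $\gamma(4\alpha+1)\log s$ over this interval. For large $\kappa$, some block $(k_0,k_1]$ therefore has growth at most $\varepsilon_0=s^{-4\alpha}/64$.

All eigenvalues of $G(k_0)^{-1}G(k_1)$ are at least $1$, so each is at most $e^{\varepsilon_0}$. Every $\phi$ in the span of $f_1,\dots,f_p$ thus satisfies

$$|\phi|_{(k_0,k_1]}^2\le2\varepsilon_0\,|\phi|_{[1,k_0]}^2. \tag{19}$$

Take $f\in\mathcal P_{k_1}$ from (17). For every such $\phi$,

$$|f-\phi|_{[1,k_1-s]}\ge s^{-\alpha}/2.$$

Indeed, if $|\phi|_{[1,k_0]}\ge2s^\alpha$, this follows from $|f|\le s^\alpha$. Otherwise, (19) gives $|\phi|_{(k_0,k_1]}\le s^{-\alpha}/2$, and it follows from the second inequality in (17).

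Truncate $f_1,\dots,f_p$ to $[1,k_1]$ and append $f$. These functionals lie in $\mathcal M_{k_1}$, and their Gram matrix $\tilde G$ is positive definite at time $k_1-s$. Appending a vector multiplies a Gram determinant by its squared distance from the previous span. Therefore

$$\frac{\det\tilde G(k_1)}{\det\tilde G(k_1-s)}\le e^{\varepsilon_0}\,\frac{s^{2\alpha}}{s^{-2\alpha}/4}\le s^{4\alpha+1}.$$

This proves (18).

Whenever $\lceil\kappa\rceil^{\gamma^p}<D$, applying (18) $p$ times gives $p$ independent elements of some $\mathcal M_k$. Hence $Nb\ge p$. Together with $b\ge1$, this yields $b\gtrsim\log\Lambda$. ∎
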